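# On the Power of Context-Enhanced Learning at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In context-enhanced learning, a model is trained with helpful text in its context, and no loss is placed on that text. Zhu, Panigrahi and Arora (2025) proved an exponential advantage for this method on a translation task with $d$ levels and $n$ characters. Their learner for general depth is a search with sample complexity $\tilde O(n^6d)$. They analyzed gradient descent for $d=2$, obtaining $\tilde O(n^4)$, and left general depth as a conjecture.

We prove that gradient-based training of their surrogate model learns **every task at every depth** with sample complexity $\tilde O(n^2d^3)$. For depths up to order $n/\log^3n$, **one gradient step** and $O(n^2d^2\log n)$ characters suffice. Their original update, however, can cycle forever at depth five. We also sharpen the hardness of learning without context. We identify the statistical query dimension as $(1+o(1))n^{2d-1}$ for prime powers $n\gg d$, and we show that random tasks are hard even when the whole output is observed.

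## 1 Introduction

A language model can learn a task faster if relevant material appears in its context during training and is then withdrawn. Zhu, Panigrahi and Arora (2025), henceforth ZPA, formalized this as *context-enhanced learning*. Their test case is multi-level translation (MLT), in which a string passes through $d$ phrasebooks of $n^2$ rules each. The phrasebooks are shown in context, and dropping a rule forces the model to store it in its weights.

Their separation has two halves. Without context, the statistical query (SQ) dimension is $n^{\Omega(d)}$. With context, a simplified *surrogate model* learns the task from polynomially many characters. Beyond depth two, the second half relies on enumeration, because the gradient is a sum of exponentially many terms. We know of no later improvement to these bounds. Three questions remain.

**Q1:** Can gradient-based training learn every task, at every depth?

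**Q2:** Does the gradient identify a dropped rule faster than trial and error?

**Q3:** How hard is learning without context, and is a typical task hard?

**Paper Overview.** Section 2 defines the task and the curriculum, and Section 3 states the results. The appendices contain complete proofs.

- Section 3.2 answers Q3. It finds the exponent of the SQ dimension and proves hardness for random tasks.
- Section 3.3 answers Q1 positively. For Q2, it shows that the softmax gradient identifies a rule from $O(\log n)$ examples, up to depth nearly linear in $n$.
- Section 3.4 shows that the hardmax gradient behaves differently. It can require $\Omega(n^2/\log n)$ steps per rule, and ZPA's update can fail altogether.

| Setting | ZPA | This paper |
|---|---|---|
| With context, all $n,d$ | $\tilde O(n^6d)$, by search | $\tilde O(\min\{n^4d,\,n^2d^3\})$, by gradients |
| With context, $d\le c_0n/\log^3n$ | $\tilde O(n^4)$ by gradients, for $d=2$ only | $O(n^2d^2\log n)$, in one step |
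| SQ dimension | $n^{\Omega(d)}$ | $(1+o(1))n^{2d-1}$ for prime powers $n\gg d$ |
| No context, random task, full output | not treated | queries/tolerance$^2$ of order at least $(n/12d)^d$ |

Logarithms are natural, and $\tilde O$ hides powers of $\log(nd)$.

## 2 Setup

### 2.1 Multi-level Translation (MLT)

Let $n,d\ge2$, and let $A$ be an alphabet of size $n$. We view a string of length $L=2N$ as a cyclic list of $N$ *cells* $(a_j,b_j)\in A^2$. Its *keys* are the shifted pairs $(b_j,a_{j+1})$. A *phrasebook* is a bijection $\pi$ of $A^2$. It translates a string by replacing cell $j$ with $\pi(b_j,a_{j+1})$.

A task $\Pi=(\pi_1,\dots,\pi_d)$ applies $d$ phrasebooks in order:
$$x=s_1\mapsto s_2\mapsto\dots\mapsto s_{d+1}=y=\mathrm{MLT}_\Pi(x).$$
Write $k_{i,j}$ for the $j$-th key of $s_i$, and let $S_i=\{k_{i,1},\dots,k_{i,N}\}$. The *rule* $(i,k)$ is the assignment $k\mapsto\pi_i(k)$. The input *uses* this rule if $k\in S_i$. A *random task* has independent, uniformly random phrasebooks.

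### 2.2 Context-Enhanced Learning

Our curriculum drops one random rule per example.

**Definition 2.1 (Single-rule dropout).** Draw $x\in A^L$ and $i\in[d]$ uniformly and independently. The label is $\mathrm{MLT}_\Pi(x)$, and the dropped rule is $(i,k_{i,1})$. The *full context* displays every other rule. The *curated context* displays only the other rules that $x$ uses.

ZPA use full contexts in their theory. They curate the used rules in their Fixed Dropout experiments. As in their paper, *sample complexity* is the total length of all inputs processed, counting repetitions.

## 3 Mathematical Analysis

### 3.1 Surrogate Model

For $v\in\mathbb R^{A\times A}$, let $M_1v$ and $M_2v$ be its first and second marginals. The surrogate model encodes input cell $j$ as a one-hot vector $V_1^{(j)}$ and computes
$$V_{i+1}^{(j)}=P_i\big(M_2V_i^{(j)}\otimes M_1V_i^{(j+1)}\big).\tag{1}$$
The expression in parentheses is ZPA's Shift operator.

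The $n^2\times n^2$ matrix $P_i$ combines trainable weights $W_i$ with a context matrix $C_i$. The column $C_i^{(k)}$ is $e_{\pi_i(k)}$ if rule $(i,k)$ is displayed, and is zero otherwise. ZPA use two versions of the model.

- **Hard model** (their theory). Here $P_i=\mathrm{HardMax}(C_i+W_i)$, applied to each column, with ties broken in a fixed order. The loss is $\mathcal L=\sum_j\|V_{d+1}^{(j)}-e_{y_j}\|_2^2$. Weights are updated using the *surrogate gradient* $\partial\mathcal L/\partial P_i$.
- **Soft model** (their simulations). Here $P_i=\mathrm{SoftMax}(\beta(C_i+W_i))$. The loss is $\ell=-\sum_j\log V_{d+1}^{(j)}(y_j)$, and gradients are exact.

The weights *recover* $\Pi$ if $\mathrm{HardMax}(W_i)$ is the permutation matrix of $\pi_i$ for every $i$. With such weights and an empty context, the hard model computes $\mathrm{MLT}_\Pi$ on all strings of every even length.

### 3.2 Sample Complexity for Vanilla SFT

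Vanilla supervised fine-tuning (SFT) sees only pairs $(x,y)$. Like ZPA, we study it in the SQ model of Kearns (1998). A learner submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations, for uniform $x$, up to a tolerance $\tau$.

ZPA's bound concerns the first output character. For $L\ge2d$, let $D(d,n)$ be the largest number of tasks whose first output characters are pairwise independent. We take this as the SQ dimension for $n$-valued labels.

**Theorem 3.1 (SQ dimension).** For every prime power $n$,
$$(n-1)(n^2-n+1)^{d-1}\le D(d,n)\le\frac{n^{2d}-1}{n-1}.$$
In particular, $D(d,n)=(1+o(1))n^{2d-1}$ when $d=o(n)$. If $n$ is a power of two, then for any balanced bit of the first output character, the Boolean SQ dimension of Blum et al. (1994) lies between $D(d,n)$ and $n^{2d}$.

This statement concerns specially chosen tasks and one output character. The next theorem removes both restrictions.

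**Theorem 3.2 (Random tasks are hard).** Let $2d\le L\le n/8$, and let $\Pi$ be a random task. There is a valid oracle of tolerance $\tau$ with the following property. For any learner making $Q$ queries, the probability that its hypothesis has per-character accuracy above $1/n+\tau$ is at most
$$8(Q+1)\,\tau^{-2}\,(6L/n)^d.$$

**Informal proof.** Follow two independent inputs through the levels. Once all their keys are distinct, the next phrasebook erases all memory of them. Repeated keys can be inherited from the previous level, but their number falls at each level unless a new coincidence occurs.

### 3.3 Sample Complexity of Context-Enhanced Learning

Our first algorithm keeps ZPA's hard model, loss and surrogate gradient. It applies the gradient only to the entry that HardMax selected.

> **Algorithm 1 (Gated gradient descent).** Start from any weights with entries in $(-\frac12,\frac12)$. At each step, draw an example with full context. If its dropped rule is $(i,k)$, set
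> $$W_i^{(k)}\leftarrow W_i^{(k)}-P_i^{(k)}\odot\frac{\partial\mathcal L}{\partial P_i^{(k)}}.$$

**Theorem 3.3 (Every task, every depth).** For all $n,d$, every even $L$ and every task, Algorithm 1 recovers the task with probability at least $1-\delta$ after
$$T=\big\lceil n^2d\,\big(2n^2+8\log(n^2d/\delta)\big)\big\rceil$$
steps. Its sample complexity is $LT$.

This algorithm eliminates one wrong candidate at a time. Section 3.4 shows that hardmax gradients, used column by column, cannot do much better. Softmax gradients can.

> **Algorithm 2 (One gradient step).** Use the soft model with $W=0$ and $L=2d$. Draw $T=\lceil240\,n^2d\log n\rceil$ examples, and *keep* those that use their dropped rule exactly once. For each kept example, compute the gradient of $\ell$ with respect to the weight column of its dropped rule. Set $W$ to $-\eta/T$ times the sum of these gradients.

**Theorem 3.4 (One step suffices).** There is an absolute constant $c_0>0$ such that the following holds. Let $d\le c_0n/\log^3n$, $\beta\ge2d+11\log n$ and $\eta>0$. Suppose that either

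(a) the task is random and the context is full, or

(b) the task is arbitrary and the context is curated.

Then, with probability at least $1-1/n$, Algorithm 2 returns weights satisfying
$$W_i^{(k)}(\pi_i(k))-W_i^{(k)}(z)\ge\eta\beta n^{-5}\qquad\text{for all }i,k\text{ and all }z\ne\pi_i(k).$$
It therefore recovers the task with sample complexity $O(n^2d^2\log n)$. In case (a), the same holds if each kept example contributes its gradient with respect to all the weights.

**Informal proof.** A dropped rule influences a cone of later cells, through up to $2^{d-1}$ paths. Along the two edges of the cone, the other character of each key is correct. These edges favor the true rule by an amount of order at least $n/(d\log n)$. Inside the cone, activations are diffuse and derivatives contract from level to level. All interior paths together contribute only $O(\log^2n)$.

**Corollary 3.5.** For all $n,d$ and every task, gradient-based training with single-rule dropout recovers the task with probability at least $1-1/n$ and sample complexity $\tilde O(\min\{n^4d,\,n^2d^3\})$.

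*Proof.* Theorem 3.3 with $L=2$ gives $\tilde O(n^4d)$. This is $\tilde O(n^2d^3)$ when $d>c_0n/\log^3n$. For smaller $d$, apply Theorem 3.4(b). ∎

If inputs must have length $2d$, as in the lower bounds, the bound grows by at most a factor of $d$.

> For $d\le c_0n/\log^3n$, Theorems 3.2 and 3.4(a) apply to the same random tasks and the same inputs. Without context, constant success probability requires $(Q+1)/\tau^2=\Omega((n/12d)^d)$. With context, one step on $O(n^2d^2\log n)$ characters succeeds, even if each coordinate of the averaged gradient is perturbed by $n^{-5}/3$.

### 3.4 Insight from the Surrogate Model: Gradient Quality

At depth two, ZPA learn a rule in at most two steps of the update
$$W_i^{(k)}\leftarrow W_i^{(k)}-\partial\mathcal L/\partial P_i^{(k)}.\tag{2}$$
This behavior does not persist at greater depth, whatever optimizer is applied to the column.

Call a learner for the hard model *column-local* if it satisfies three conditions.

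1. At each step one rule $(i,k)$ is dropped, and all other columns of $P_1,\dots,P_d$ are correct. The learner sets $P_i^{(k)}$ to a one-hot *guess* and receives $\partial\mathcal L/\partial P_i^{(k)}$.
2. Every guess for a column, including the final one, depends only on the gradients that column has received and on randomness independent of the task.
3. Inputs and levels are chosen independently of the task. A key dropped at level $i$ depends on the task only through $\pi_1,\dots,\pi_{i-1}$.

This class includes Algorithm 1. It allows arbitrary step sizes, momentum and added noise.

**Theorem 3.6 (Limits of the hardmax gradient).** Let $n=2^r$ with $r\ge2$.

(a) Let $d\ge2r+1$ be odd, and put $R=n^2(d-2r+1)/2$. There is a distribution on tasks under which every column-local learner with $T$ steps recovers the task with probability at most $(2r+1)(T/R+1)/n^2$.

(b) Let $d=2r+1$. For every initialization with entries in $(-\frac12,\frac12)$ and every key $k$, there is a task with the following property. Repeating (2) for rule $(1,k)$, with full context and any fixed input that uses the rule, alternates between two wrong guesses forever.

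For odd $d\ge4r$, part (a) requires $\Omega(n^4d/\log n)$ steps for constant success probability. Algorithm 1 is thus optimal in its class up to logarithmic factors. Part (b) already applies to $n=4$ and $d=5$.

**Remark 3.7.** With full context, Algorithm 2 does not work for every task. Let $d\ge4$ and $A=\mathbb Z_n$ with $n$ odd. Take $\pi_2$ to be the identity and $\pi_3(a,b)=(a+b,a-b)$. The two marginals of a column dropped at level 1 then reach level 4 only through convolutions with each other. Both marginals are uniform at $W=0$, so the gradient of that weight column is zero. The curated context avoids this because its choice of displayed keys carries information about the dropped rule.

## 4 Related Works

### Context-enhanced learning and privileged information

The task, the surrogate model and the strategy of dropping one rule at a time are due to ZPA. We strengthen their Theorems 5.4–5.6. Their framework extends learning with privileged information (Vapnik and Vashist, 2009). Algorithm 1 uses the same bijectivity argument as their search. It saves a factor of about $n^2$ by dropping a rule that a short input is certain to use.

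### Curricula and internalization

Wang et al. (2025) prove an SQ lower bound for composing permutations. They also give a gradient-descent guarantee using easy-to-hard data and one large step per stage. Tsilivis et al. (2026) prove that a simplified transformer internalizes a chain of thought for parity. These results concern other tasks, and they supervise intermediate computations. Here every label is the output of all $d$ levels.

### Gradients through discrete choices

The surrogate gradient is a straight-through estimator (Bengio et al., 2013). Passing the gradient only through the selected option is an idea we borrow from sparse expert routing (Fedus et al., 2022).

### Random circuits and SQ bounds

Approximate independence is known for random brickwork circuits (Gay et al., 2025) and substitution-permutation networks (Liu et al., 2023). Our use of equality patterns follows the latter work. Those models draw gates independently, whereas MLT repeats one gate across a level. We handle the repetition with a counting argument in the style of Morse and Hedlund (1938).

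Passing from a variance bound to hardness is standard (Blum et al., 1994; Shalev-Shwartz et al., 2017). The peeling argument for Theorem 3.1 resembles the lattice factorization of filter banks (Vaidyanathan, 1993).

## 5 Discussion, Limitations, and Future Work

The conjectured gradient-based learner exists at every depth. It needs a different update from the one that works at depth two, and its efficiency depends on how HardMax is differentiated.

Our upper bounds concern the surrogate model and do not cover the training of a full transformer. The constant $c_0$ is small, so Theorem 3.4 does not reach ZPA's simulations with $n=10$. SQ bounds constrain queries and precision; they are not unconditional lower bounds on samples (see Abbe et al., 2021). Theorem 3.6(a) concerns recovery of the phrasebooks by column-local learners.

We leave open the optimal dependence on $d$, the analysis of dropout at a constant rate, and the hardness of random tasks when $d\gg n$.

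# Appendix

Appendix A collects basic facts. Appendix B proves Theorems 3.1 and 3.2, Appendix C proves Theorems 3.3 and 3.4, and Appendix D proves Theorem 3.6.

## A Properties of MLT and Standard Tools

Each level is a bijection on strings and commutes with rotations of the cells. For a uniform input, every $s_i$ is therefore uniform, and its keys are independent and uniform. In particular, the dropped rule is uniform among the $n^2d$ rules.

Suppose $N\ge d$. Fix a level $i$ and put $m=d-i$. For $0\le t\le m$, *step $t$ of the cone* consists of the cells $1-t,\dots,1$ of $s_{i+t+1}$. These are the only cells that can depend on cell 1 of $s_{i+1}$.

For $t\ge1$, the key of the leftmost cell takes its first character $\xi_t$ from outside the cone. The key of the rightmost cell takes its second character $\xi_t'$ from outside. All other characters in these keys come from step $t-1$.

**Lemma A.1.** For a uniform input, $\xi_1,\xi_1',\dots,\xi_m,\xi_m'$ are independent, uniform, and independent of $k_{i,1}$.

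*Proof.* Given $k_{i,1}$, the characters outside step 0 are independent and uniform. The $2(N-t)\ge2$ characters outside step $t-1$ split into $\xi_t$, $\xi_t'$ and $N-t-1$ keys. These keys are mapped bijectively to the cells outside step $t$. Induct on $t$. ∎

We use three standard facts.

- **Chernoff.** A binomial variable $X$ with mean $\mu$ satisfies $\Pr[X\le(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2}$ and $\Pr[X\ge2\mu]\le e^{-\mu/3}$.
- **Bernstein.** Consider independent centered variables bounded by $b$ in absolute value, with total variance $\sigma^2$. Their sum exceeds $\sqrt{2\sigma^2\Lambda}+\frac23b\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$.
- **Hoeffding (1963, Theorem 4).** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence exponential-moment bounds, including Bernstein's, also hold without replacement.

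## B Lower Bound: Hardness of Learning without Context

### B.1 Proof of Theorem 3.1

*Lower bound.* Identify $A$ with $\mathbb F_n$. Let $\pi_d(a,b)=(a+cb,b)$ with $c\ne0$. For $l<d$, let $\pi_l$ be multiplication by
$$G_l=\begin{pmatrix}u_l&1\\1&v_l\end{pmatrix},\qquad u_lv_l\ne1.$$
There are $(n-1)(n^2-n+1)^{d-1}$ such tasks.

The first output character is a linear form in the characters of $k_{l,1},\dots,k_{l,d-l+1}$. Let $w_l$ be its list of coefficients, so that $w_d=(1,c)$. To obtain $w_l$, split $(0,w_{l+1},0)$ into consecutive pairs and multiply each pair on the right by $G_l$.

By induction, $w_l$ begins with $(1,v_l)$ and ends with $(cu_l,c)$. Thus $w_l$ determines $G_l$. Since $G_l$ is invertible, it also determines $w_{l+1}$. Distinct tasks therefore have distinct lists $w_1$.

These lists all begin with 1, so no two are proportional. They define linear forms in the same $2d$ independent uniform characters. Non-proportional forms are independent, which proves the lower bound.

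*Upper bound.* For any task, the first output character is uniform and depends only on those $2d$ characters. Its mean-zero real functions form a space of dimension $n-1$. Independent characters give orthogonal spaces, and all of them lie in a space of dimension $n^{2d}-1$.

*Boolean labels.* The Boolean SQ dimension is the largest $\mu$ for which $\mu$ functions in the class have pairwise correlations at most $\mu^{-3}$ in absolute value. Balanced bits of independent uniform characters are uncorrelated, so $\mu\ge D(d,n)$. Conversely, the Gram matrix of such $\mu$ functions is strictly diagonally dominant. They are therefore linearly independent, and $\mu\le n^{2d}$. ∎

### B.2 Mixing of Two Inputs

Put $\theta=n/L\ge8$. A pair $X$ of strings has $L$ keys in total. Let $\mathrm{rep}(X)$ be $L$ minus the number of distinct keys.

Call $X$ *symmetric* if one of its strings is fixed by a nontrivial rotation of the cells, or if the two strings agree up to rotation. Translating both strings by one phrasebook preserves symmetry and its absence.

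**Lemma B.1.** Let $X'$ be the translation of a fixed pair $X$ by a uniformly random phrasebook. Then
$$\mathbb E\,\theta^{\mathrm{rep}(X')}\le1.15\,\theta^{\mathrm{rep}(X)}.$$
If $X$ is not symmetric and $\mathrm{rep}(X)\ge1$, the right side may be multiplied by $4/\theta$.

*Proof.* Let $X$ have $M$ distinct keys, and write $(a_k,b_k)$ for the image of key $k$. Form a bipartite graph on the $2M$ variables $a_k,b_k$. Join $b_k$ to $a_{k'}$ whenever $k'$ cyclically follows $k$ in one of the strings. The values of these edges are exactly the keys of $X'$.

No vertex is isolated, so the graph has $M-h$ components for some $h\ge0$. A spanning forest has $M+h\le L$ edges. Order them so that the first edge of each tree introduces two vertices, and each of the other $2h$ edges introduces one. Let $J$ count the forest edges whose value equals that of an earlier forest edge. Then
$$\mathrm{rep}(X')\le\mathrm{rep}(X)-h+J.$$

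Suppose first that the variables are independent and uniform, and reveal them in this order. An edge with two new vertices repeats an earlier value with conditional probability at most $L/n^2$. For an edge with one new vertex, the bound is $L/n$. Hence
$$\mathbb E\,\theta^J\le(1+\theta L/n^2)^L(1+\theta L/n)^{2h}\le e^{1/8}4^h.$$
The true law is this one conditioned on the $M$ images being distinct. That event has probability at least $1-L^2/(2n^2)\ge127/128$. Therefore
$$\mathbb E\,\theta^{\mathrm{rep}(X')}\le1.15\,(4/\theta)^h\,\theta^{\mathrm{rep}(X)}.$$

If $h=0$, the graph is a perfect matching, so each key determines the next one. Two positions holding the same key then hold the same keys all the way around their cycles. So $h=0$ and $\mathrm{rep}(X)\ge1$ together force $X$ to be symmetric. ∎

**Lemma B.2.** Let $X_1$ be a uniform pair of inputs, and let $X_{d+1}$ be its image under a random task. The law of $(X_1,X_{d+1})$ is within total variation distance $(6L/n)^d$ of uniform.

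*Proof.* The successive pairs $X_l$ form a Markov chain that preserves the uniform law. Run an independent copy $\tilde X_l$ from a uniform start.

From any state with $\mathrm{rep}=0$, the next state is a uniform list of $L$ distinct cells. If both chains have $\mathrm{rep}=0$ at some time $l\le d$, we can therefore couple them to agree afterwards. Under this coupling, $\tilde X_{d+1}$ is uniform and independent of $X_1$. It remains to bound the probability that two independent chains have no such time.

A nontrivial rotation fixes a uniform string with probability at most $n^{-N}$. A uniform pair is thus symmetric with probability at most $2Nn^{-N}+Nn^{-2N}\le3Nn^{-N}$. The probability that either chain starts symmetric is at most
$$6Nn^{-N}\le6dn^{-d}\le\tfrac12(6L/n)^d.$$

Let $E_l$ be the event that neither chain is symmetric and that $\mathrm{rep}(X_t)+\mathrm{rep}(\tilde X_t)\ge1$ for all $t\le l$. Put
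$$Z_l=\mathbf 1_{E_l}\,\theta^{\mathrm{rep}(X_l)+\mathrm{rep}(\tilde X_l)}.$$
The initial keys are independent and uniform, so $\mathbb EZ_1\le(1+\theta L/n^2)^{2L}\le1.15^2$. Lemma B.1 gives $\mathbb EZ_{l+1}\le1.15^2(4/\theta)\,\mathbb EZ_l$. Since $Z_d\ge\theta$ on $E_d$, we obtain $\Pr[E_d]\le\frac14(6/\theta)^d$. Adding the two bounds proves the lemma. ∎

### B.3 Proof of Theorem 3.2

For a query $\phi$, let $\bar\phi$ be its mean when $x$ and $y$ are independent and uniform. Put $\psi(x,y)=\phi(x,y)-\bar\phi$, so that $|\psi|\le2$. With $x,x'$ independent, Lemma B.2 gives
$$\mathbb E_\Pi\big(\mathbb E_x\psi(x,\mathrm{MLT}_\Pi(x))\big)^2=\mathbb E\big[\psi(x,\mathrm{MLT}_\Pi(x))\,\psi(x',\mathrm{MLT}_\Pi(x'))\big]\le8(6L/n)^d.$$
So $\bar\phi$ is a valid answer except with probability $8\tau^{-2}(6L/n)^d$.

Let the oracle answer $\bar\phi$ whenever this is valid, and the true mean otherwise. Fix the learner's randomness, and consider the run in which every answer is $\bar\phi$. Its queries and its hypothesis do not depend on $\Pi$. The per-character accuracy of this hypothesis is one more query, with $\bar\phi=1/n$. A union bound over the $Q+1$ queries finishes the proof. ∎

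## C Upper Bound: Context-Enhanced Learning with Gradient Descent

### C.1 Learning with the Gated Gradient

Suppose that all columns of $P_1,\dots,P_d$ are one-hot, and let $\hat y$ be the model's output.

A *path* $\gamma$ for rule $(i,k)$ starts at a cell computed from key $k$ at level $i$. It repeatedly chooses one character of its current cell and moves to the next-level cell that reads this character, until it reaches the output. Write $\hat y_\gamma$ and $y_\gamma$ for the prediction and the label at its end.

For $z'\in A^2$, put $z'$ in the starting cell and recompute along $\gamma$, holding the other character of each key at its forward-pass value. Call the result $\gamma(z')$.

**Lemma C.1.** We have
$$\frac{\partial\mathcal L}{\partial P_i^{(k)}(z')}=2\sum_\gamma\big(\mathbf 1[\gamma(z')=\hat y_\gamma]-\mathbf 1[\gamma(z')=y_\gamma]\big).\tag{3}$$

*Proof.* Each starting cell has derivative $e_{z'}$. Apply the product rule to (1) at each later level. It shows that the derivative of an output cell is the sum of $e_{\gamma(z')}$ over the paths ending there. Now take the inner product with $2(e_{\hat y_j}-e_{y_j})$ and sum over $j$. ∎

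**Proof of Theorem 3.3.** We maintain the invariant that the correct entry of each weight column keeps its initial value, while the other entries never increase. Under this invariant every displayed rule is read correctly: in $C+W$, its correct entry exceeds $\frac12$ and all others are below $\frac12$.

Consider a step that drops $(i,k)$, and let $P_i^{(k)}=e_z$. If $z=\pi_i(k)$, the output is correct and the update is zero.

Otherwise, level $i$ produces a wrong string. The later levels are the true bijections, so $\hat y\ne y$. Each wrong output cell is the end of some path, since all other cells are independent of $P_i^{(k)}$. Every path satisfies $\gamma(z)=\hat y_\gamma$. By (3), the gradient at entry $z$ is therefore at least 2. The update sends this entry below $-\frac32$, so it is never selected again. The invariant is preserved.

A rule is thus recovered once it has been dropped $n^2-1$ times. The number of times it is dropped is binomial with mean $\mu\ge2n^2+8\log(n^2d/\delta)$. This number falls below $n^2$ with probability at most $e^{-\mu/8}\le\delta/(n^2d)$. Take a union bound over the rules. ∎

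### C.2 The Softmax Gradient on One Example

For the rest of Appendix C, set
$$\Lambda=10\log n,\qquad\rho_t=2(t+1)\Lambda/n,\qquad\rho=2d\Lambda/n.$$
Since $d\ge2$, choosing $c_0$ small makes $n$ larger than any prescribed constant. It also ensures that
$$2d\le n,\qquad T\le n^3,\qquad\rho_1\le\rho\le2^{-16}\Lambda^{-2}.$$

We first work with *ideal* matrices, in which displayed columns are exactly one-hot and all other columns are uniform. Section C.5 passes to finite $\beta$.

Fix a kept example with dropped rule $(i,k)$, and put $m=d-i$. Write $z^*=\pi_i(k)=(a^*,b^*)$, and fix a rival $z=(a,b)\ne z^*$. A dot denotes the derivative as $P_i^{(k)}$ moves in the direction $e_{z^*}-e_z$. We want a lower bound on
$$\Delta(z)=-\dot\ell.$$

All cells outside the cone are one-hot and correct. A *wire* is a marginal of a cell in the cone. The leftmost and rightmost cells of a step, together with their wires, are called *edge* cells and wires. The others are called *inner*. For a wire $q$, let $q^\star$ be its entry at the true character.

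We record two facts.

**(F1)** Inner cells first appear at step 2, where the only inner cell reads two wires of step 1. Every later inner cell reads at least one inner wire. Each wire is read by one cell, and at most two edge wires of each step are read by inner cells.

**(F2)** A left edge wire is the image of $M_1P_i^{(k)}$ under a fixed column-stochastic matrix $K$. Every used rule after level $i$ is displayed, so $Ke_{a^*}$ is the point mass at the true character. Also $\dot q=Ke_{a^*}-Ke_a$. Hence
$$q^\star\ge1/n,\qquad\dot q^\star\ge0,\qquad\|\dot q\|_1\le2.$$
The same bounds hold on the right edge.

Call the example *regular* if the following hold for every rival and every step $t<m$:

- **(R1)** Each edge wire of step $t$ satisfies $\|q\|_\infty\le\rho_t$.
- **(R2)** All entries of each inner wire lie in $[1/(2n),\rho_1]$.
- **(R3)** The sum of $\|\dot q\|_\infty$ over the inner wires of step $t$ is at most $32\Lambda\rho_1=128\Lambda^2/n$.

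Say that the example *separates* $z$ if $m=0$, or if some edge wire of step $m-1$ has $\dot q^\star\ge\frac12$. This always holds when $m\le1$.

**Lemma C.2.** In a regular example, every output cell gives its label probability at least $1/(4n^2)$, and
$$\Delta(z)\ge\frac{\mathbf 1[\text{the example separates }z]}{10\rho}-800\Lambda^2.$$

*Proof.* If $m=0$, the affected cell is uniform and $\Delta(z)=n^2$, so both claims hold.

Let $m\ge1$, and consider an output cell of the cone with input $f\otimes g$. An input from outside the cone is a correct point mass with derivative zero. Let $\nu$ be the mass of $f\otimes g$ on the displayed keys of level $d$. The label has probability
$$p=f^\star g^\star+(1-\nu)/n^2.$$
By (F2) and (R2), $f^\star g^\star\ge1/(4n^2)$. Hence $\omega=f^\star g^\star/p$ lies in $[\frac15,1]$, and
$$\frac{\dot p}{p}=\omega\Big(\frac{\dot f^\star}{f^\star}+\frac{\dot g^\star}{g^\star}\Big)-\frac{\dot\nu}{n^2p}.$$

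Sum this over the output cells. Each wire of step $m-1$ appears once.

- Edge wires contribute nonnegative terms. By (R1), a separating wire contributes at least $1/(10\rho)$.
- Inner wires contribute at least $-2n\cdot128\Lambda^2/n=-256\Lambda^2$ in total.
- Since $|\dot\nu|\le\|\dot f\|_1+\|\dot g\|_1$, the last terms total at most $4(8+128\Lambda^2)$ in absolute value.

These three bounds give the claim. ∎

We next establish two conclusions in each case of Theorem 3.4.

- **(G1)** Every kept example is regular.
- **(G2)** The task has the following property. For each rule and rival, an example conditioned to drop that rule is kept and separates that rival with probability at least $\frac34$.

### C.3 Random Tasks with Full Context

**Lemma C.3.** In case (a), (G1) and (G2) hold with probability $1-O(n^{-2})$.

*Proof.* **Edge wires.** Step 0 has uniform wires. A left edge wire of step $t\ge1$ is the image of the uniform law under a composition $h_t\circ\dots\circ h_1$. Here $h_l(\cdot)$ is a specified character of $\pi_{i+l}(\xi_l,\cdot)$.

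The character $\xi_l$ is determined by the input and the earlier phrasebooks. The rows $\pi_{i+l}(\xi_l,\cdot)$ are therefore independent uniform injections $A\to A^2$.

Fix a character, and let $Z_l$ be the size of its preimage under the last $l$ maps, so that $Z_0=1$. Given those maps, $Z_{l+1}$ counts the marked items in $n$ draws without replacement from $n^2$ items, of which $nZ_l$ are marked. By Hoeffding's comparison,
$$\mathbb E[e^{\lambda Z_{l+1}}\mid Z_l]\le\exp\big((e^\lambda-1)Z_l\big).$$
Since $e^{1/(l+2)}-1\le1/(l+1)$, induction gives $\mathbb Ee^{Z_t/(t+1)}\le e$. Thus $Z_t>(t+1)(\Lambda+1)$ has probability at most $e^{-\Lambda}$.

The right edge is symmetric. So (R1) holds in all kept examples except with probability $4Tdn\,e^{-\Lambda}$.

**Concentration for inner cells.** Let $v\in\mathbb R^{A\times A}$ be fixed, and let $\pi$ be uniform. Each entry of a marginal of $\pi v$ is the sum of $n$ entries of $v$, sampled without replacement. By Bernstein's inequality, except with probability $2e^{-\Lambda}$, it differs from $\frac1n\sum_wv(w)$ by at most
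$$2\Lambda\big(\|v\|_2/\sqrt n+\|v\|_\infty\big).\tag{4}$$

For each inner cell with inputs $f,g$, apply this to $f\otimes g$, $\dot f\otimes g$ and $f\otimes\dot g$. These vectors depend only on the example and on earlier phrasebooks. They are therefore independent of the phrasebook that acts on them. A union bound over examples, cells, rivals and entries costs at most $12Td^2n^3e^{-\Lambda}\le12n^{-2}$. Assume from now on that all these estimates hold.

If $g$ is a probability vector with $\|g\|_\infty\le\sigma\le1$, then $\|g\|_2\le\sqrt\sigma$. For any vector $f$, the bound (4) for $f\otimes g$ or $g\otimes f$ is then at most
$$4\Lambda\sqrt\sigma\,\|f\|_\infty.\tag{5}$$
For $\sigma=\rho$, this is at most $\|f\|_\infty/64$.

**Values of inner wires.** We show by induction that their entries are within $1/(2n)$ of $1/n$. At step 2, (5) bounds the deviation by $4\Lambda\rho_1^{3/2}\le1/(2n)$. At later steps, one input has entries at most $2/n$ and the other has entries at most $\rho$. The deviation is then at most $1/(32n)$. This proves (R2).

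**Derivatives of inner wires.** Let $\Sigma_t$ be the sum in (R3), so that $\Sigma_0=\Sigma_1=0$. All derivatives have coordinate sum zero. By (5), an inner input $f$ contributes at most $\|\dot f\|_\infty/64$ to each of the two output wires of the cell that reads it.

Now consider an edge input $f$ of an inner cell. Its derivative is a difference of two point masses. By (F1), the other input has entries at most $\rho_1$. So (4) bounds the contribution to each output wire by $2\Lambda(\sqrt{2\rho_1/n}+\rho_1)\le4\Lambda\rho_1$. Therefore
$$\Sigma_t\le\tfrac12\Sigma_{t-1}+16\Lambda\rho_1,\tag{6}$$
which proves (R3).

**Separation.** Fix a level $l$ and characters $c\ne c'$. Reveal $\pi_l(\xi,c)$ and $\pi_l(\xi,c')$ for one $\xi$ at a time. Their first characters agree with conditional probability at most $n/(n^2-2n)\le2/n$. With $s=\lceil\Lambda\rceil$, at least $s$ agreements occur with probability at most $\binom ns(2/n)^s\le e^{-\Lambda}$.

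The same argument applies to the second characters of $\pi_l(c,\xi)$ and $\pi_l(c',\xi)$. So all these counts are at most $\Lambda$, except with probability $2dn^2e^{-\Lambda}$. Fix a task for which this holds.

Suppose $a\ne a^*$; otherwise $b\ne b^*$, and we use the right edge. Follow the images of $a$ and $a^*$ along the leftmost wires. By Lemma A.1, they merge at each step with conditional probability at most $\Lambda/n$. If they never merge, then $\dot q^\star=1$. The example is discarded with probability at most $d/n^2$. Since $d\Lambda/n+d/n^2\le\frac14$, (G2) follows. ∎

### C.4 Arbitrary Tasks with Curated Context

**Lemma C.4.** In case (b), (G2) holds for every task, and (G1) holds with probability $1-O(n^{-2})$.

*Proof.* Each $s_l$ is a uniform string of length $2d\le n$. A given character occurs in it at least $s$ times with probability at most $1/s!$. Except with probability $Tdn\,e^{-\Lambda}$, no character occurs more than $\Lambda$ times in any of $s_1,\dots,s_d$, in any example. On this event, each row and column of $S_l\subset A\times A$ contains at most $\Lambda$ keys.

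**Values of wires.** Call a probability vector $q$ *$\nu$-flat* if all its entries are at least $(1-\nu)/n$. Such a vector gives each set $B$ mass at most $|B|/n+\nu$.

Consider a cell at level $l>i$ with input $f\otimes g$. Undisplayed columns are uniform, so both output wires are $\nu'$-flat with $\nu'=(f\otimes g)(S_l)$. If either input is $\nu$-flat, conditioning on the other character gives $\nu'\le\nu+\Lambda/n$.

All wires of step $t$ are therefore $(t\Lambda/n)$-flat. This gives (R1) and the lower bound in (R2).

For the upper bound in (R2), use induction and (F1). One input of an inner cell, say $g$, has entries at most $\rho_1$. The other input $f$ is $\rho$-flat. So
$$\nu'\le\rho_1\sum_{(c,c')\in S_l}f(c)\le\rho_1(d/n+\Lambda\rho)\le\rho_1/2.$$
The output wires thus have entries at most $1/n+\rho_1/2\le\rho_1$.

**Derivatives of inner wires.** Let $u$ be the uniform law on $A^2$. The ideal matrix maps a zero-sum vector $v$ to $\sum_{w\in S_l}v(w)(e_{\pi_l(w)}-u)$. The term $\dot f\otimes g$ therefore contributes at most $2\Lambda\|\dot f\|_1\|g\|_\infty$ to the $\ell_1$ norm of each output derivative.

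For an inner input $f$, this is at most $\|\dot f\|_1/4$. For an edge input, (F1) and (F2) bound it by $4\Lambda\rho_1$. Hence (6) holds with $\ell_1$ norms in the definition of $\Sigma_t$. This implies (R3).

**Separation.** We may assume $m\ge2$ and, by symmetry, $a\ne a^*$. Condition on the dropped rule. With probability at least $1-2d/n$, the character $\xi_1$ occurs only once in $s_{i+1}$. The key $(\xi_1,a)$ is then not displayed, so step 1 sends $e_a$ to the uniform law.

On the row and column event above, the image $Ke_a$ remains $\rho$-flat along the leftmost wires. Hence $\dot q^\star\ge1-1/n-\rho\ge\frac12$.

Conditioned on the dropped rule, the row and column event fails for this example with probability at most $n^2d\cdot dn\,e^{-\Lambda}$. The example is discarded with probability at most $d/n^2$. The three failure probabilities sum to less than $\frac14$. ∎

### C.5 Proof of Theorem 3.4

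**Summing over examples.** Let $\mu=T/(n^2d)\ge24\Lambda$. Fix a task satisfying (G2). Given the task, the examples are independent.

A given rule is dropped more than $2\mu$ times with probability at most $e^{-\mu/3}$. For a given rule and rival, fewer than $\mu/2$ kept examples separate the rival with probability at most $e^{-\mu/24}$. There are at most $dn^4$ such pairs.

Combine these bounds with Lemmas C.2–C.4. With probability $1-O(n^{-2})\ge1-1/n$, every rule and rival satisfy
$$\frac1T\sum\Delta(z)\ge\frac1T\Big(\frac{\mu}{20\rho}-1600\mu\Lambda^2\Big)\ge\frac1{40\rho\,n^2d}\ge2n^{-3}.\tag{7}$$
The sum runs over the kept examples that drop the rule.

At a uniform column, the softmax Jacobian is $\beta n^{-2}(I-n^{-2}\mathbf 1\mathbf 1^\top)$. If the derivatives $\partial\ell/\partial P$ are evaluated at the ideal matrices, (7) therefore gives a margin of at least $2\eta\beta n^{-5}$.

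**Finite temperature.** Each actual column is within $\epsilon=2n^2e^{-\beta}$ of its ideal value in $\ell_1$.

Unfold (1) into a binary tree. An output probability becomes a multilinear form in fewer than $2^d$ matrices. Its absolute value is at most the product of their maximum column $\ell_1$ norms. For column-stochastic matrices, its partial derivatives are thus at most $2^d$ in absolute value. Replacing the matrices one at a time changes its value by at most $2^d\epsilon$, and each partial derivative by at most $4^d\epsilon$.

Since $2^d\epsilon\le1/(8n^2)$, Lemma C.2 shows that all label probabilities stay at least $1/(8n^2)$. Summing over the $d$ output cells gives two bounds on each entry of $\partial\ell/\partial P$. It is at most $8dn^22^d$ in absolute value, and it differs from its ideal value by at most $40dn^44^d\epsilon$.

If all weights are updated in case (a), displayed columns also contribute. For such a column $p$ with $g=\partial\ell/\partial p$, entry $w$ of the weight gradient has absolute value
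$$\beta\,p(w)\,|g(w)-\langle p,g\rangle|\le2\beta\,p(w)(1-p(w))\|g\|_\infty\le\beta\epsilon\|g\|_\infty.$$

Together, these errors change the margin by at most
$$100\,\eta\beta\,dn^24^d\epsilon\le200\,\eta\beta n^{-6}\le\eta\beta n^{-5},$$
where we used $\beta\ge2d+11\log n$. The remaining margin is at least $\eta\beta n^{-5}$. ∎

## D Limits of the Hardmax Gradient

### D.1 The Hard Tasks

Identify $A$ with $\{0,1\}^r$, so that a cell is a word of $2r$ bits. Write $|z\oplus z'|$ for Hamming distance. For odd $d\ge2r+1$, choose the phrasebooks as follows.

- Even levels are the identity.
- Odd levels $i\le d-2r$ are *free*, and may be any bijections. They contain $R$ rules in total.
- The remaining $r$ odd levels rotate the $2r$ bits cyclically by one position.

Because even levels are the identity, a cell produced at an odd level $l<d$ reappears intact as a key at level $l+2$. A cell with value $z$ at a free level $i$ therefore travels along its own *track*. It ends as the output cell $\Phi(z)$, where $\Phi=\pi_d\circ\pi_{d-2}\circ\dots\circ\pi_{i+2}$.

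Drop a rule $(i,k)$ at a free level, and let $z^*=\pi_i(k)$. Call a guess $z$ *far* if $|\Phi(z)\oplus\Phi(z^*)|\ge2$.

**Lemma D.1.** Suppose all other columns are correct. At a far guess $z$, the gradient depends only on $z$, the later phrasebooks, the input length, and the positions at which $k$ is used. If $d=2r+1$ and $k$ is used $c$ times, then
$$\frac{\partial\mathcal L}{\partial P_1^{(k)}(z')}=B-2c\,|z'\oplus z|,\tag{8}$$
where $B$ does not depend on $z$ or $z'$.

*Proof.* The wrong output cells are exactly the ends of the tracks that start at uses of $k$. Each has prediction $\Phi(z)$ and label $\Phi(z^*)$. Only paths ending at these cells contribute to (3).

Suppose a path enters an identity level through one character and leaves through the other. From then on it agrees with the forward pass. If it ends at a wrong cell, it contributes 2 for every $z'$. The number of such paths depends only on the depth, the input length and the positions of $k$.

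Every other path stays on its track. At each odd level before the last, it keeps its difference from the forward pass on one half of the bits and erases it on the other half. Its last $r$ choices of a half are separated by rotations.

A bit that starts these choices at position $v\in\{0,\dots,2r-1\}$ survives exactly when they match the pattern
$$\big(\mathbf 1[(v+t)\bmod2r<r]\big)_{t=0}^{r-1}.$$
These patterns are $1^s0^{r-s}$ and $0^s1^{r-s}$ for $1\le s\le r$, and they are all distinct. So at most one bit survives on each path. It follows that $|\gamma(z')\oplus\Phi(z)|\le1$, and hence $\gamma(z')\ne\Phi(z^*)$.

Such a path therefore contributes $2\cdot\mathbf 1[\gamma(z')=\Phi(z)]$. This is computed from $z$, $z'$ and the later phrasebooks alone, which proves the first claim.

If $d=2r+1$, these $r$ choices are the only ones. For each use of $k$, every bit of $z'\oplus z$ survives on exactly one path, and different bits survive on different paths. Exactly $c\,|z'\oplus z|$ of the paths ending at wrong cells thus contribute 0 instead of 2. This is (8). ∎

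### D.2 Proof of Theorem 3.6

**Part (a).** Draw the free phrasebooks independently and uniformly. Fix a rule $(i,k)$ at a free level. Condition on all phrasebooks except $\pi_i$, and on the randomness of the learner and the schedule. This fixes the number $T_{i,k}$ of steps that drop the rule, and the positions at which it is used in those steps. The word $\Phi(z^*)$ remains uniform.

Simulate the learner on this column, answering each guess with the far-guess gradient of Lemma D.1. Including the final guess, this produces $T_{i,k}+1$ guesses that do not depend on $\pi_i$. If all of them are far, the real run agrees with the simulation, and its final guess is wrong.

A Hamming ball of radius one contains $2r+1$ words. The rule is therefore recovered with probability at most
$$(2r+1)(\mathbb ET_{i,k}+1)/n^2.$$
At least one of the $R$ free rules has $\mathbb ET_{i,k}\le T/R$, which proves (a).

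**Part (b).** Let $z_0$ be the initial guess for rule $(1,k)$, and let $\bar z_0$ be its bitwise complement. Choose $\pi_1(k)$ at distance $r\ge2$ from $z_0$, and hence also at distance $r$ from $\bar z_0$. Here $\Phi$ is a rotation and preserves distances, so both guesses are far.

By (8), the first update adds $2c\,|z'\oplus z_0|-B$ to entry $z'$. Initial entries differ by less than 1, so the next guess is $\bar z_0$. The second update adds $2c\,|z'\oplus\bar z_0|-B$.

The two distances sum to $2r$ for every $z'$. After two updates, the column therefore equals its initial value plus a constant, and the guess is again $z_0$. The cycle repeats forever. ∎
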